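# Online Learning of Multiple Tasks with a Fault-Tolerant Shared Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$ parallel online tasks whose shared loss ignores the few worst predictions of each round. Instances are arbitrary vectors in the unit ball. The competitor is a linear predictor of norm at most $B$ that may be grossly wrong on $s$ tasks per round, and an adversary chooses these tasks anew on every round.

For regression with labels in $[-B,B]$, where the competitor is accurate to within one on the other tasks, we give a deterministic algorithm that runs in polynomial time for every fixed $s$. On all but $B^{O(s\log 2s)}$ rounds, it is accurate to within a constant on all but $2s$ tasks. For classification with unit margin we obtain the analogous bound $B^{O(s\log 2s\,\log B)}$, in quasi-polynomial time for fixed $s$. As a consequence, output codes can be learned up to their full correction radius. At the price of a worse dependence on $s$, we also replace $2s$ by $s$ in classification. None of these bounds depends on the number of tasks, the dimension, or the horizon.

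Finally, assuming the pseudorandomness of Goldreich's generator with the XOR-MAJ predicate, we prove that polynomial-time learners must fail on $B^{\Omega(\sqrt s)}$ rounds, whatever constant number of errors per round they are allowed.

**Keywords:** online learning, multitask learning, error correcting output codes, robust regression, structured noise

## 1. Introduction

In online multitask learning, an algorithm makes $k$ predictions on each round, and a global loss determines their joint cost. Dekel, Long, and Singer (2007) gave efficient algorithms for every global loss that is an absolute norm of the individual losses. A norm charges for every error, but many systems are built so that a few errors cost nothing. The appropriate loss for such a system is the $r$'th largest individual loss. Dekel et al. identified this loss as the right one for output codes. Since it is not a norm, they replaced it with the sum of the $r$ largest losses, the $r$-max norm.

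The replacement gives up the tolerance to faults. A competitor of norm $B$ that is wrong on $s$ tasks can have an $r$-max hinge loss of about $sB$ on every round. The resulting bound on the number of rounds with $r$ mistakes is then vacuous unless $r$ is of order $sB$.

Other convex proxies have the same defect. Take $k=s(B+1)$ tasks with scalar instances. On each round let $yx=-1$ for $s$ random tasks and $yx=1/B$ for the rest. The weight $w=B$ attains unit margin on all but $s$ tasks. Yet for every $w$, each margin has mean zero. By Jensen's inequality, $w=0$ minimizes the expectation of every convex function of the margins.

In this paper we show that a learner can inherit the fault tolerance of its competitor, with $r=2s+1$ in place of $r\approx sB$. Three examples motivate the problem.

**Error Correcting Output Codes.** A code of distance $2s+1$ recovers the class whenever at most $s$ binary classifiers are wrong (Dietterich and Bakiri, 1995). It may happen that some ensemble always decodes correctly although none of the binary problems is separable. We would like a finite mistake bound in this case.

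**Regression with Unreliable Sensors.** Suppose that $k$ sensors measure linear functions of an unknown vector, and that an attacker overwrites $s$ readings on each round. If the attacked set were fixed, we could enumerate its possible values. When the set moves, there are exponentially many attack histories, and no sensor can be trusted.

**Rate-Limited Label Noise.** Our tasks may share their weights. A round is then a batch of $k$ examples from a single problem, of which at most $s$ are mislabeled.

Call a round *exceptional* if the competitor is at fault on more than $s$ tasks, and let $E$ be the number of such rounds. Each of our algorithms meets its target on all but $\Gamma^2+4\Gamma E$ rounds, where $\Gamma$ is as follows.

| Problem | Target on a round | $\Gamma$ |
|---|---|---|
| Regression, unit tolerance | at most $2s$ errors of size 49 or more | $B^{O(s\log 2s)}$ |
| Classification, unit margin | at most $2s$ mistakes | $B^{O(s\log 2s\,\log B)}$ |
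| Output code of distance $2s+1$ | correct class | $B^{O(s\log 2s\,\log B)}$ |
| Classification, fixed $s$ | at most $s$ mistakes | $B^{O_s(\log B)}$ |

For fixed $s$, the time per round is polynomial in $\Gamma$, $E$, $k$ and the dimension. Because $E$ is multiplied by $\Gamma$, the bounds are useful when exceptional rounds are rare or absent. Faults within the budget are free, even if they occur on every round.

We also prove that the exponent must grow with $s$, under a pseudorandomness assumption stated in Section 6. For regression, the best exponent attainable in polynomial time therefore lies between $\Omega(\sqrt s)$ and $O(s\log 2s)$. The lower bound persists when $2s$ and 49 are replaced by arbitrarily large constants.

Previous work offers two approaches to this problem. The first treats the faults as ordinary agnostic noise. Convex losses then lose a factor of order $B$ (Ben-David et al., 2012). The algorithms of Shalev-Shwartz et al. (2011) and Birnbaum and Shalev-Shwartz (2012) need time exponential in $B$ to reach a constant factor, and Daniely (2016) gives evidence that polynomial time does not suffice.

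The second approach is algebraic. Arora and Ge (2011) learn parities from random batches with few errors per batch by linearizing a polynomial identity, and Vidal et al. (2005) linearize products of real linear forms. Our instances are adversarial and our constraints are inequalities, so we use the rational approximations of Newman (1964) and Beigel et al. (1995) instead. The closest algorithm is that of Klivans and Servedio (2008), who learn intersections of margin halfspaces with these approximations. For two classes and $k=2s+1$, our classification bound is essentially what their method gives. Our contributions are the decoding procedures for any number of tasks and arbitrary label vectors, the polynomial bound for regression, and the lower bound with arbitrary slack. The last of these builds on Daniely's interpolation of parity and on the use of local generators by Daniely and Vardi (2021).

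Section 2 presents the common skeleton of our algorithms and its analysis. Sections 3 and 4 treat classification, and Section 5 treats regression. Section 6 proves the lower bounds, and Section 7 discusses what remains open.

## 2. Online Multitask Learning with Lifted Updates

On round $t$ the learner receives $x_{t,1},\ldots,x_{t,k}\in\mathbb R^n$, each of Euclidean norm at most one. It makes $k$ predictions and then receives the labels $y_{t,1},\ldots,y_{t,k}$. The competitor is any vector $w^\star$ with $\|w^\star\|\le B$, and its scores are $z^\star_{t,j}=w^\star\cdot x_{t,j}$. The integers $B\ge2$ and $s\ge1$ are known to the learner. Tasks with separate weight vectors are obtained by giving each task its own block of coordinates, in which case $\|w^\star\|^2=\sum_j\|w_j^\star\|^2$. We drop the index $t$ when the round is fixed, and we measure the running time of our algorithms in arithmetic operations.

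In classification, $y_j\in\{-1,+1\}$, and task $j$ is *faulty* if $y_jz_j^\star<1$. In regression, $y_j\in[-B,B]$, and task $j$ is faulty if $|z_j^\star-y_j|>1$. Other margins and tolerances reduce to these by rescaling.

A bound in terms of $E$ is also a relative loss bound for the $(s+1)$'th largest loss. For example, let $\|u\|\le B/2$, and let $\ell_{t,(s+1)}(u)$ be the $(s+1)$'th largest hinge loss of $u$ on round $t$. Each fault of $w^\star=2u$ gives $u$ a hinge loss above $1/2$, so
$$E\le2\sum_t\ell_{t,(s+1)}(u).$$

Our algorithms estimate polynomials in the competitor's scores. Fix integers $m\ge1$ and $d\ge2$. For a polynomial $Q(z)=\sum_a c_az^a$ in $k$ variables, of degree at most $md$, define
$$\phi_t(Q)=\sum_a c_aB^{|a|}\,x_{t,1}^{\otimes a_1}\otimes\cdots\otimes x_{t,k}^{\otimes a_k}\ \in\ \bigoplus_{i=0}^{md}(\mathbb R^n)^{\otimes i}.$$
The *weight* of $Q$ is $|Q|=\sum_a|c_a|B^{|a|}$. It is subadditive and submultiplicative. The map $\phi_t$ is linear, and with $\Psi=\bigoplus_{i=0}^{md}(w^\star/B)^{\otimes i}$ we have
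$$\Psi\cdot\phi_t(Q)=Q(z_t^\star),\qquad \|\phi_t(Q)\|\le|Q|,\qquad\|\Psi\|\le\sqrt{md+1}. \tag{1}$$
The learner keeps a vector $\theta$ in the same space as $\Psi$.

A *ballot* asks one binary question about each task in a set $S$ of $m$ tasks. The two answers for task $j$ are represented by univariate polynomials $N_j^+$ and $N_j^-$. We require them to have degree at most $d$, weight at most $(4B)^d$, and value at least one on all of $\mathbb R$. For $\alpha\in\{-1,+1\}^S$, let
$$M_\alpha(z)=\prod_{j\in S}N_j^{\alpha_j}(z_j).$$
The *outcome* of the ballot is the pattern $\alpha$ that maximizes $\theta\cdot\phi_t(M_\alpha)$, with ties broken by a fixed rule. Its *correction* is the polynomial
$$Q=\sum_{j\in S}\big(M_{\alpha^j}-M_\alpha\big),$$
where $\alpha^j$ is $\alpha$ with coordinate $j$ reversed. We say that the competitor *overrules* the outcome if, for at least one $j\in S$,
$$N_j^{-\alpha_j}(z_j^\star)\ \ge\ (m+1)\,N_j^{\alpha_j}(z_j^\star). \tag{2}$$

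> **initialize:** $\theta=0$
>
> **for** $t=1,2,\ldots$
> - receive the instances and compute the outcomes of a collection of ballots
> - decode the outcomes into $k$ predictions
> - receive the labels and select at most one ballot
> - if a ballot is selected, add $\phi_t(Q)$ to $\theta$, where $Q$ is its correction

*Figure 1: The lifted multitask Perceptron. Each algorithm specifies its ballots, its decoder and its selection rule.*

**Lemma 1** *Run an algorithm of the form in Figure 1 on any finite sequence. Suppose that the competitor overrules the outcomes of all but at most $E$ of the selected ballots. Then the number of updates is at most*
$$\Gamma^2+4\Gamma E,\qquad\text{where }\ \Gamma=(16B)^{md}.$$

The correction does not depend on which task satisfies Equation (2). The learner only needs to know that such a task exists, so it never has to identify the faults.

**Proof** Let $U$ be the number of updates. Every correction has weight at most $K=2m(4B)^{md}$. Both $2m$ and $\sqrt{md+1}$ are at most $2^{md}$, so $K\|\Psi\|\le\Gamma$.

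Since the outcome is a maximizer, $\theta\cdot\phi_t(Q)\le0$. Each update therefore increases $\|\theta\|^2$ by at most $K^2$, and at the end $\Psi\cdot\theta\le\Gamma\sqrt U$.

If Equation (2) holds, then $M_{\alpha^j}(z^\star)\ge(m+1)M_\alpha(z^\star)$. All the products are at least one, so $Q(z^\star)\ge M_\alpha(z^\star)\ge1$. By Equation (1), such an update increases $\Psi\cdot\theta$ by at least one. Any other update decreases it by at most $\Gamma$. Hence
$$U-(1+\Gamma)E\ \le\ \Gamma\sqrt U\ \le\ \tfrac12(U+\Gamma^2),$$
and rearranging proves the lemma. ∎

The vector $\theta$ need not be stored explicitly. Each polynomial above has at most $(d+1)^m\le\Gamma$ monomials, and the inner product of two lifted monomials is computed from inner products of instances. If we store the past corrections and their instances, an outcome takes time polynomial in $n$, $\Gamma$ and the number of updates so far. In particular, all of our algorithms can be used with kernels.

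## 3. Classification and Output Codes

For classification, a ballot asks for the signs of the scores. Put $h=\lceil\log_4(2m+2)\rceil$ and $p=\lfloor\log_2B\rfloor$, and use for every task the polynomials
$$N^\pm(z)=1+\Pi(\pm z),\qquad \Pi(z)=\prod_{i=0}^{p}(2^i+z)^{2h}. \tag{3}$$
They have degree $d=2h(p+1)$ and weight at most $1+(2B)^d\le(4B)^d$.

**Lemma 2** *If the outcome of such a ballot disagrees with the label of a task that is not faulty, then the competitor overrules it.*

**Proof** By symmetry, assume that the label is positive, so that the score $z$ lies in $[1,B]$. Each ratio $|2^i-z|/(2^i+z)$ is at most one, and the ratio with $2^i\le z<2^{i+1}$ is at most $1/3$. Thus $\Pi(-z)\le9^{-h}\Pi(z)$. Also $\Pi(z)\ge4^h$. It follows that
$$N^-(z)\le2\cdot4^{-h}\,\Pi(z)\le N^+(z)/(m+1).\qquad∎$$

Assume $k\ge2s+1$, set $m=2s+1$, and hold one ballot for every set $S$ of $m$ tasks. Denote its outcome by $\alpha_S$. Outcomes on overlapping sets need not agree, so we use them only to exclude label vectors. Call $u\in\{-1,+1\}^k$ *plausible* if, for every $S$, its restriction $u_S$ differs from $\alpha_S$ in at most $s$ places.

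The algorithm predicts any plausible vector, or an arbitrary vector if none exists. When the labels come from a code, it predicts a plausible codeword if one exists. If the true label vector is not plausible, the algorithm selects a ballot whose outcome has more than $s$ errors.

**Theorem 3** *For every sequence and every competitor of norm at most $B$, this algorithm makes more than $2s$ mistakes on at most $\Gamma^2+4\Gamma E$ rounds, where $\Gamma=B^{O(s\log 2s\,\log B)}$. If all label vectors belong to a code of distance at least $2s+1$, the same expression bounds the number of multiclass mistakes. Apart from tests of membership in the code, each round takes time polynomial in $n$, $k^s$, $\Gamma$ and $E$.*

**Proof** On a round that is not exceptional, an outcome with more than $s$ errors is wrong on a task that is not faulty. Lemmas 1 and 2 therefore bound the number of updates.

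Any two plausible vectors differ in at most $2s$ places. Otherwise, take $S$ to consist of $2s+1$ places where they differ. At each of these, $\alpha_S$ disagrees with one of the two vectors, so it disagrees with one of them more than $s$ times.

On a round without an update, the true label vector is plausible. It is then within distance $2s$ of the prediction. In the coded case it is the only plausible codeword.

It remains to list the plausible vectors. For $i=1,\ldots,k$, keep the vectors in $\{-1,+1\}^i$ that have at most $s$ disagreements with each $\alpha_S$ on $S\cap\{1,\ldots,i\}$. Each list is obtained by extending and filtering the previous one. By the argument above, its members are within distance $2s$ of each other, so it has at most $(k+1)^{2s}$ members. ∎

## 4. An Extension to Arbitrary Fault Patterns

Theorem 3 allows the learner twice as many errors as the competitor. We now remove this slack, and treat more general global losses at the same time.

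Let $\mathcal F$ be a nonempty family of sets of tasks that is closed under taking subsets and whose members have size at most $s$. We think of $\mathcal F$ as the sets of errors on which a monotone global loss vanishes. For the $(s+1)$'th largest loss, it consists of all sets of size at most $s$.

**Theorem 4** *Let $m=\min\{k,\,2(s+1)^{s+1}\}$. There is a deterministic classification algorithm with the following guarantee. For every sequence and every competitor of norm at most $B$, the learner's set of mistakes lies outside $\mathcal F$ on at most $\Gamma^2+4\Gamma E_{\mathcal F}$ rounds. Here $E_{\mathcal F}$ counts the rounds whose set of faulty tasks lies outside $\mathcal F$, and $\Gamma=B^{O(m\log 2m\,\log B)}$. Given a membership test for $\mathcal F$, each round takes time polynomial in $n$, $k^m$, $\Gamma$ and $E_{\mathcal F}$.*

We again hold the ballot of Equation (3) on every set of $m$ tasks. Write $\Delta(u,v)$ for the set of coordinates on which $u$ and $v$ differ, and now call $u$ plausible if $\Delta(u_S,\alpha_S)\in\mathcal F$ for all $S$. The next lemma shows that a single prediction is safe against all plausible label vectors. Its search tree comes from the closest string algorithm of Gramm et al. (2003).

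**Lemma 5** *For any outcomes $\alpha_S$, there is a vector $b\in\{-1,+1\}^k$ such that $\Delta(b,v)\in\mathcal F$ for every plausible $v$.*

**Proof** Suppose not. Then a plausible vector exists, and we fix one, $u$. For a set $A$ of tasks, let $u^A$ be $u$ with the coordinates in $A$ reversed. By assumption there is a plausible $v^A$ with $\Delta(u^A,v^A)\notin\mathcal F$. Choose a minimal subset $J_A\subseteq\Delta(u^A,v^A)$ that is not in $\mathcal F$. Minimality gives $|J_A|\le s+1$.

Build a tree of sets with root $\emptyset$. A node $A$ with $|A|<s$ has the children $A\cup\{j\}$ for $j\in J_A\setminus A$. The tree has at most $2(s+1)^s$ nodes. Hence some set $S$ of size $m$ contains $J_A$ for every node $A$.

Let $C=\Delta(u_S,\alpha_S)$. Since $u$ is plausible, $|C|\le s$. Choose a largest node $A$ contained in $C$. Then $J_A\cap C\subseteq A$. Indeed, if $|A|=s$ then $A=C$, and otherwise an element of $(J_A\cap C)\setminus A$ would give a larger node contained in $C$.

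It follows that $\alpha_S$ agrees with $u^A$ on $J_A$, so $\Delta(v^A_S,\alpha_S)\supseteq J_A$. Since $J_A\notin\mathcal F$, this contradicts the plausibility of $v^A$. ∎

**Proof of Theorem 4** List the plausible vectors by extending prefixes, as in Theorem 3. Two surviving prefixes still differ in at most $2s$ places, because any $2s+1$ tasks lie in a common ballot. If the list is empty, predict arbitrarily. Otherwise, predict a vector $b$ as in Lemma 5, found by searching within distance $s$ of one plausible vector.

If the label vector $y$ is plausible, the set of mistakes belongs to $\mathcal F$. If it is not, select a ballot with $\Delta(y_S,\alpha_S)\notin\mathcal F$. When the set of faulty tasks belongs to $\mathcal F$, it cannot contain $\Delta(y_S,\alpha_S)$. The outcome is then overruled by Lemma 2, and Lemma 1 completes the proof. ∎

## 5. Regression in Polynomial Time

The factor $\log B$ in the preceding exponents arises because a correct score can have any magnitude between $1$ and $B$. A regression label locates the score, and this lets us use polynomials whose degree does not depend on $B$. Decoding becomes harder, however. Each coordinate can move within the tolerance, so there may be exponentially many plausible vectors.

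**Theorem 6** *Let $k\ge2s+1$. There is a deterministic regression algorithm with the following guarantee. For every sequence with labels in $[-B,B]$ and every competitor of norm at most $B$, there are at most $\Gamma^2+4\Gamma E$ rounds on which more than $2s$ predictions have an error of 49 or more, where $\Gamma=B^{O(s\log 2s)}$. Each round takes time polynomial in $n$, $k^s$, $\Gamma$ and $E$.*

Set $m=2s+1$, $h=\lceil\log_4(2m+2)\rceil$ and $d=2h$. Let $G=\{-B,\ldots,B\}$. We hold a ballot for every set $S$ of $m$ tasks and every unordered pair of distinct vectors $u,v\in G^S$. At task $j$, its two answers are
$$\text{“}u\text{”, with polynomial }1+(z-v_j)^{2h},\qquad\text{“}v\text{”, with polynomial }1+(z-u_j)^{2h}.$$
Both polynomials have weight at most $1+(2B)^d\le(4B)^d$.

We say that $u$ *beats* $v$ if the outcome answers “$u$” on a majority of $S$. Exactly one vector of each pair beats the other. Once the labels are known, we say that $u$ *dominates* $v$ if
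$$|v_j-y_j|\ \ge\ 2|u_j-y_j|+3\qquad\text{for every }j\in S.$$
A round is *consistent* if every vector beats all the vectors it dominates. On an inconsistent round, the algorithm selects a ballot that violates this condition.

**Lemma 7** *On a round that is not exceptional, the competitor overrules the outcome of any selected ballot.*

**Proof** Suppose that $u$ dominates $v$ and that $v$ beats $u$. The outcome answers “$v$” on at least $s+1$ tasks, and one of them, $j$, is not faulty. Its score $z$ satisfies $|z-y_j|\le1$, so
$$|z-v_j|\ \ge\ 2|u_j-y_j|+2\ \ge\ 2\max\{1,|z-u_j|\}.$$
Therefore
$$1+(z-v_j)^{2h}\ \ge\ \tfrac12\,4^h\big(1+(z-u_j)^{2h}\big).$$
Since $4^h\ge2(m+1)$, this gives Equation (2). ∎

The main step is to turn comparisons on small sets into a prediction for all $k$ tasks.

**Lemma 8** *There is a decoder that sees only the outcomes, runs in time $(kB)^{O(s)}$, and on every consistent round returns a vector with at most $2s$ errors of size 49 or more.*

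**Proof** Let $I$ be a set of tasks. Call $b\in G^I$ *$\rho$-stable* if, for every $S\subseteq I$ of size $m$, the vector $b_S$ beats every $v\in G^S$ with $\min_{j\in S}|v_j-b_j|\ge\rho$. Stability can be checked without the labels. Let $\bar y\in G^k$ be a nearest-integer rounding of $y$. On a consistent round, two facts hold.

(a) *If $|b_j-y_j|\le a$ for all $j\in I$, then $b$ is $(3a+3)$-stable.* Any $v$ at distance at least $3a+3$ from $b_S$ in every coordinate has $|v_j-y_j|\ge2a+3$ throughout $S$. Thus $b_S$ dominates it, and so beats it.

(b) *If $b$ is $\rho$-stable and $\rho\ge4$, then $|b_j-y_j|\ge\rho+\frac12$ for at most $2s$ coordinates.* Otherwise, let $S$ consist of $m$ such coordinates. Then $\bar y_S$ dominates $b_S$, and so beats it. But $\bar y_S$ is at distance at least $\rho$ from $b_S$ in every coordinate, which contradicts stability.

The decoder has three stages.

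*Local estimates.* For every set $I$ of $\min\{k,6s+1\}$ tasks, find a $4.5$-stable vector $c^I\in G^I$ by exhaustive search. By (a), $\bar y_I$ is such a vector. Call an entry *bad* if its error is at least 5. By (b), each $c^I$ has at most $2s$ bad entries. If $k\le6s+1$, we return the single vector $c^I$.

*Repair.* Start from $b=0$. While there is a set $I$ with $|b_j-c^I_j|\ge10$ on at least $4s+1$ coordinates, copy $c^I$ into $b$ on those coordinates. At each copied coordinate, at least one of the two values is bad. Thus $b$ had at least $2s+1$ bad entries there before the step, and has at most $2s$ afterwards. The number of bad entries strictly decreases, so there are at most $k$ steps.

When the repair stops, at most $6s$ entries of $b$ have an error of 15 or more. Otherwise, let $I$ consist of $6s+1$ such entries. At least $4s+1$ entries of $c^I$ are not bad, and each of these differs from the corresponding entry of $b$ by more than 10. Another step would therefore be possible.

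*Final search.* Among the vectors of $G^k$ that differ from $b$ in at most $6s$ coordinates, find a 48-stable one and return it. Replacing the entries of $b$ with error 15 or more by those of $\bar y$ gives such a vector, by (a). By (b), any 48-stable vector has at most $2s$ errors of size $48.5$ or more.

On an inconsistent round a search may fail, or the repair may exceed $k$ steps. The decoder then returns zero. All searches and stability checks range over $(kB)^{O(s)}$ possibilities. ∎

**Proof of Theorem 6** By Lemma 8, the algorithm misses its target only on inconsistent rounds, and it updates on each of them. Lemmas 1 and 7 bound the number of updates, with $\Gamma=(16B)^{2h(2s+1)}$. There are $(kB)^{O(s)}$ ballots per round and $B^s\le\Gamma$, which gives the running time. ∎

## 6. The Exponent Must Grow with the Number of Faults

Without a limit on computation, the dependence on $s$ disappears from the classification bound. Suppose that there are no exceptional rounds and that the horizon $T$ is known. A Perceptron that sees only the non-faulty examples makes at most $B^2$ mistakes (Novikoff, 1962). Following Ben-David et al. (2009), create an expert for each possible list of positions and labels of these mistakes. There are at most $(2kT+1)^{B^2}$ experts, and one of them is correct on every non-faulty example.

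Discard an expert once it errs more than $s$ times in a round. Predict the center of a Hamming ball of radius $s$ that contains the predictions of the most remaining experts. After a round with more than $2s$ mistakes, this ball is disjoint from the ball around the true label vector, so at least half of the experts are discarded. There are thus at most $B^2\log_2(2kT+1)$ such rounds.

We now show that efficient learners behave differently. For a power of two $D\ge2$, define the XOR-MAJ predicate on $u\in\{-1,+1\}^D$ and $v\in\{-1,+1\}^{D-1}$ by
$$P(u,v)=u_1\cdots u_D\cdot\operatorname{sign}(v_1+\cdots+v_{D-1}).$$
Draw a secret $\sigma\in\{-1,+1\}^N$ uniformly. A *planted sample* is a uniformly random tuple $I$ of $2D-1$ distinct indices, together with the sign $\beta=P(\sigma_I)$. In a *null sample*, $\beta$ is an independent uniform sign.

**Assumption.** *There is a constant $c>0$ such that, for every sufficiently large power of two $D$, no randomized algorithm running in time polynomial in $N$ distinguishes $\lfloor N^{cD}\rfloor$ planted samples from as many null samples with advantage $1/3$ for all large $N$.*

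This is the generator of Goldreich (2000), with the predicate family proposed by Applebaum and Lovett (2018) to resist linear and algebraic attacks.

Call a learner *efficient* if round $t$ takes time polynomial in $n$, $B$ and $t$. The polynomial may depend arbitrarily on $s$ and $k$. The learner may be randomized and may use any form of hypothesis. We say that it has *exponent* $a$ if its expected number of failures is $O((nB)^a)$ on every sequence without exceptional rounds.

**Theorem 9** *Under the Assumption, the following hold with $c'=c/5$.*

1. *Fix any integers $s,r\ge1$ and $K\ge2$, and let $k=2r$. Let a failure be a round with at least $r$ mistakes in classification, or with at least $r$ errors of size $K$ or more in regression. In neither problem does an efficient learner have exponent $c'\sqrt s$.*
2. *Fix a sufficiently large $s$, and let $k=2s+1$. Let a failure be a round with more than $s$ classification mistakes. No efficient learner has exponent $c's$, even if all $k$ labels on each round are equal.*

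The second part applies to the repetition code, and is analogous to the lower bound of Tiegel (2024) for intersections of halfspaces. The first part needs a different construction, since $r$ may be far larger than $s$. Independent noisy copies of a hard problem will not do, because many copies would occasionally be faulty together. We need many approximations to $P$ whose errors barely overlap.

**Lemma 10** *Fix $s,k\ge1$ and $\varepsilon\in(0,1)$. For every sufficiently large power of two $D$, there are polynomials $F_1,\ldots,F_k$ with rational coefficients and degree at most $2D/\sqrt s$ such that, at every point of $\{-1,+1\}^{2D-1}$, all but at most $s$ of them are within $\varepsilon$ of $P$.*

**Proof** We treat the two factors of $P$ separately. Let $H_1,\ldots,H_k$ be distinct rows of a $D\times D$ Hadamard matrix. For each $j$, the even integer $H_j\cdot u$ determines the parity of $u$:
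$$\prod_i u_i=(-1)^{(D-H_j\cdot u)/2}\prod_iH_{j,i}.$$
By interpolation, there is a polynomial $f_j$ of degree at most $D/\sqrt s$ such that $f_j(H_j\cdot u)=\prod_iu_i$ whenever $|H_j\cdot u|\le D/\sqrt s$. Orthogonality gives $\sum_j(H_j\cdot u)^2\le D^2$. For every $u$, the condition therefore fails for at most $s-1$ indices $j$.

For the majority, let $\tau=\sum_iv_i$, which is odd. Apply Lemma 11 of Appendix A repeatedly, with $a_1=1$ and $a_{j+1}=a_j'$. This gives polynomials $g_j$ of degree at most $D/\sqrt s$ such that $|g_j(\tau)-\operatorname{sign}\tau|\le\varepsilon/2$ unless $a_j<|\tau|\le a_{j+1}$. These ranges are disjoint, so at most one $g_j$ fails at any point.

Take $F_j=f_j(H_j\cdot u)\,g_j(\tau)$. Finally, round its coefficients to rationals, changing its values on the cube by at most $\varepsilon/2$. ∎

**Proof of Theorem 9** For the first part, apply Lemma 10 with $\varepsilon=1/K$, and fix $D$ large enough for both the lemma and the Assumption. Put $q=\lfloor2D/\sqrt s\rfloor$. We turn each sample $(I,\beta)$ into a round.

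On the cube, $KF_j(\sigma_I)$ is a multilinear polynomial of degree at most $q$ in $\sigma$. Its coefficient vector can be computed from $I$, and its norm is at most an integer $C\ge K$ that does not depend on $N$. Let $x_j$ be this vector divided by $C$. Let $w^\star$ be $C$ times the vector of all multilinear monomials of $\sigma$ of degree at most $q$. Then
$$w^\star\cdot x_j=KF_j(\sigma_I),\qquad n\le(N+1)^q,\qquad \|w^\star\|\le B:=Cn.$$
Give every task the label $\beta$ in classification, or $K\beta$ in regression. Run the learner for $T=\lfloor N^{cD}\rfloor$ rounds, which takes time polynomial in $N$.

If the samples are planted, all but $s$ scores on each round are within one of $K\beta$. Since $K\ge2$, these scores also have margin at least one. No round is exceptional in either problem. A learner with exponent $c'\sqrt s$ therefore has an expected number of failures of
$$O\big(N^{2qc'\sqrt s}\big)=O\big(N^{4cD/5}\big)=o(T).$$

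If the samples are null, $\beta$ is independent of the current predictions. Among the $2r$ predictions, at least $r$ are nonnegative or at least $r$ are nonpositive. Each round is thus a failure with conditional probability at least $1/2$.

By the inequalities of Markov and Azuma, comparing the number of failures with $T/4$ distinguishes the two cases with advantage $1-o(1)$. This contradicts the Assumption.

For the second part, let $D$ be the largest power of two not exceeding $2s$, so that $D>s$. Let $\nu$ be the number of negative entries of $u$, and define the quadratic polynomials
$$F_i=(-1)^i(2\nu-2i+1)\sum_lv_l,\qquad i=0,\ldots,D.$$
Their values are odd integers. Since $D$ is even,
$$\sum_{i=0}^D(-1)^i\operatorname{sign}(2\nu-2i+1)=2\sum_{i=0}^{\nu}(-1)^i-1=(-1)^\nu,$$
so the signs of the $F_i$ sum to $P$. Exactly $D/2$ of them therefore disagree with $P$. Adding $s-D/2$ pairs of constants $+1$ and $-1$ gives $2s+1$ polynomials, of which exactly $s$ are faulty at every point.

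Repeat the reduction with these polynomials as the scores. Now $nB=O(N^4)$, so exponent $c's$ gives $O(N^{4cs/5})=o(T)$ expected failures in the planted case. In the null case, the majority of the predictions is wrong with probability $1/2$ on each round. We reach the same contradiction. ∎

## 7. Discussion

A limit on the number of faults in each round is a resource that convex losses of the scores cannot use. We showed that a learner can use it, without assumptions on the instances and without locating the faults. For every fixed $s$, the cost is polynomial in regression and quasi-polynomial in classification.

Three gaps remain. First, we do not know whether classification admits a polynomial bound in polynomial time, even for $s=1$. For output codes and for Theorem 4, this would give an efficient learner for intersections of two halfspaces with a margin, since such an intersection is the majority of the two halfspaces and the constant $-1$. To our knowledge that problem is open. Allowing the learner many more mistakes than its competitor might make it easier.

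Second, our exponents for regression, $\Omega(\sqrt s)$ and $O(s\log 2s)$, do not match. We also made no attempt to optimize the constant 49.

Third, our results are not no-regret bounds, since each exceptional round costs $4\Gamma$ failures. Some such cost appears necessary. Repeating one example on all $k$ tasks recovers agnostic learning of halfspaces, for which Daniely (2016) rules out constant factors in polynomial time under an assumption on random XOR formulas. We leave the best possible dependence on $E$ open.

## Appendix A. Approximating the Sign Outside One Range of Scales

A polynomial that approximates the sign on all odd integers in $[-D,D]$ needs degree proportional to $D$. We show that the constant of proportionality can be made arbitrarily small by giving up a bounded range of magnitudes, which may be placed as far from zero as we wish. We use Jackson's theorem (see Rivlin, 1969): a $\lambda$-Lipschitz function on $[-D,D]$ is uniformly within $C_0\lambda D/q$ of a polynomial of degree at most $q$, for an absolute constant $C_0$.

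**Lemma 11** *For all integers $a,s\ge1$ and every $\varepsilon\in(0,1)$, there is an integer $a'>a$ with the following property. For all sufficiently large $D$, some polynomial $g$ of degree at most $D/\sqrt s$ equals $\operatorname{sign}\tau$ at the odd integers with $|\tau|\le a$, and is within $\varepsilon/2$ of $\operatorname{sign}\tau$ for $a'<|\tau|\le D$.*

**Proof** We first construct a rapidly decaying window. Let $e$ be the largest odd integer not exceeding $D/(2(a+1)\sqrt s)$, and let $T_e$ be the Chebyshev polynomial of degree $e$. Since $T_e$ is odd,
$$W(\tau)=\left(\frac{D\,T_e(\tau/D)}{e\,\tau}\right)^{a+1}$$
is a polynomial, and its degree is at most $D/(2\sqrt s)$.

On $[-1,1]$ we have $|T_e(x)|=|\sin(e\arcsin x)|$. For $1\le|\tau|\le a$, the angle $e\arcsin(|\tau|/D)$ lies between $e|\tau|/D$ and $\pi/4$. Hence, for large $D$,
$$|W(\tau)|\ge2^{-(a+1)}\quad(1\le|\tau|\le a),\qquad |W(\tau)|\le\left(\frac{4(a+1)\sqrt s}{|\tau|}\right)^{a+1}\quad(1\le|\tau|\le D).$$

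Next, apply Jackson's theorem to the function $\max\{-1,\min\{1,\tau/a'\}\}$. If $a'$ is large enough in terms of $s$ and $\varepsilon$, we obtain a polynomial $A$ of degree at most $D/\sqrt s$ that is within $\varepsilon/4$ of this function on $[-D,D]$. In particular, $|A|\le2$ there.

Let $R$ be a polynomial of least degree that interpolates $(\operatorname{sign}\tau-A(\tau))/W(\tau)$ at the odd integers with $|\tau|\le a$. There are at most $a+1$ such points, and the interpolated values are bounded by $3\cdot2^{a+1}$. By Lagrange's formula, $|R(\tau)|\le C_a|\tau|^a$ for $|\tau|\ge1$, where $C_a$ depends only on $a$.

Set $g=A+RW$. It is exact at the interpolation points, and its degree is at most $D/\sqrt s$ for large $D$. For $1\le|\tau|\le D$ we have $|R(\tau)W(\tau)|\le C_{a,s}/|\tau|$, with a constant that depends on neither $a'$ nor $D$. Requiring also that $a'\ge4C_{a,s}/\varepsilon$ completes the proof. ∎
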